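# MULTISTAGE TRIALS IN WHICH EVERY PATIENT RECEIVES A TREATMENT BELIEVED BEST

Claude

*Autonomous unpublished manuscript*

Two treatments with dichotomous responses are compared in stages. Either the success rates are independent with a common smooth prior, or one is known and the other has a smooth prior whose mean is at least as large. The number of patients is fixed, or has a regular distribution, with mean $n$. Each patient must receive a treatment with the largest posterior mean given the responses read so far. We find the cost of this requirement in expected successes lost.

If all responses are read at the end of each stage, the least Bayes regret has order $n^{1/2}$ and the least maximum regret has order $n^{2/3}$. Stages beyond the second do not improve these orders.

If responses may be left unread until later, the orders are $n^{2/5}$ and $n^{1/2}$. The second is also the minimax order without the requirement. With a fixed number $D\ge2$ of stages the exponents are $2/(5-3^{2-D})$ and $D/(2D-1)$.

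When the known rate is $1/2$ and the prior is uniform, we find the constant in the $n^{2/5}$ law and the asymptotically optimal first stage.

*Key words and phrases.* Multistage trial, equipoise, individual ethics, regular discounting, Bayes regret.

**1. Introduction.** A strategy that maximizes the expected number of successes in a clinical trial will sometimes give a patient a treatment believed to be inferior, for the sake of later patients. Witmer (1986), in a study of multistage trials with an unknown number of patients, notes that this may conflict with medical ethics and leaves the matter aside. He also leaves aside the possibility that only part of the information from one stage reaches the next. The two matters are connected. We determine the order of the loss when no patient may be given a treatment believed inferior, and we show that it depends on whether responses can be held over to a later stage.

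Treatment $i$ has success probability $\theta_i$, and the responses are independent given $\theta=(\theta_1,\theta_2)$. Let
$$f(x)=x^{a-1}(1-x)^{b-1}\phi(x)$$
be a probability density with mean $\mu$, where $a,b\ge1$ and $\phi$ is positive and Lipschitz on $[0,1]$. We consider two models.

*Model I.* The rate $\theta_1\in(0,1)$ is known, $\theta_2$ has density $f$, and $\mu\ge\theta_1$. (If $\mu<\theta_1$, our requirement rules out treatment 2 from the start.)

*Model II.* The rates $\theta_1$ and $\theta_2$ are independent, each with density $f$.

The number of patients $N$ is independent of everything else and has distribution $Q$ with finite mean $n$. Put $\alpha_t=P(N\ge t)$ and $\gamma_t=\sum_{i\ge t}\alpha_i$. Following Berry and Fristedt (1979) and Witmer (1986), we call $Q$ *regular* if $\gamma_t\gamma_{t+2}\le\gamma_{t+1}^2$ for all $t$. One-point and geometric distributions are regular.

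The conflict between individual and collective ethics is discussed by Lellouch and Schwartz (1971) and Royall (1991). If the apparently inferior treatment is forbidden, randomization is possible only when the treatments are in exact balance. Freedman (1987) regarded that state as too fragile to support a trial. Indeed, when each response is read at once the requirement forces the greedy rule, whose regret is typically linear in $n$; see Banihashem et al. (2023). The usual remedy is to run a stage without looking at its results, as in the designs of Colton (1963), Canner (1970), and Pearson (1980).

Without any constraint, the Bayes regret has order $(\log n)^2$ for suitably smooth priors (Lai, 1987), and the minimax regret has order $n^{1/2}$ (Vogel, 1960). With $D$ stages the minimax exponent is $1/(2-2^{1-D})$ (Perchet et al., 2016; Gao et al., 2019).

The closest earlier work concerns exploration by self-interested agents. In Kremer, Mansour, and Perry (2014) and Mansour, Slivkins, and Syrgkanis (2020), a planner sees every response and conceals information, so an agent may receive an action that the planner believes inferior. Immorlica et al. (2020) obtain regret $n^{1/2}$, up to logarithms, by showing different agents different parts of the history. Their disclosure scheme is fixed in advance and tolerates a range of behavior by the agents. In our setting there is one common record, nobody knows more than it contains, and the decision to read further may depend on what has been read.

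A *strategy* makes moves of two kinds. It may treat the next patient, or it may read the earliest unread response on one of the treatments. An unread response is known to nobody; one may think of a specimen that has been stored but not assayed. Each move depends only on the responses already read and on an independent uniform random number. In Model I the responses on treatment 1 carry no information and are disregarded.

A *stage* is a maximal run of patients treated with no reading in between. A $D$-stage strategy has at most $D$ stages. A strategy has *complete reading* if it reads all outstanding responses at the end of each stage; these are the strategies considered by Witmer. Let $\mu_i$ be the posterior mean of $\theta_i$ given the responses read. We call a strategy *ethical* if each patient receives a treatment whose current $\mu_i$ is largest. The word is only a name for this constraint. Whether it is right to leave responses unread, here or in an ordinary trial, is a separate question.

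Put $\Delta=\theta_2-\theta_1$. The regret $r(\theta)$ is $|\Delta|$ times the expected number of the $N$ patients who receive the inferior treatment. The Bayes regret $B$ is its prior mean, so minimizing $B$ maximizes the expected number of successes. The maximum regret $M$ is its supremum over the unknown rates. In both models, for regular $Q$, the least regrets among ethical strategies have the following exact orders.

| Class of ethical strategies | $B$ | $M$ |
|---|---|---|
| Complete reading, two or more stages allowed | $n^{1/2}$ | $n^{2/3}$ |
| Any reading, $D\ge2$ stages, $D$ fixed | $n^{2/(5-3^{2-D})}$ | $n^{D/(2D-1)}$ |
| Any reading, any number of stages | $n^{2/5}$ | $n^{1/2}$ |

In particular, a trial that randomizes only at exact ties in the record can attain the unconstrained minimax order.

To handle both criteria together we write $R$ for either one, with $w=1$ when $R=B$ and $w=\frac12$ when $R=M$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $f$, on $\theta_1$ in Model I, and on $D$ when it is fixed. Section 2 deals with complete reading. In Section 3 we construct strategies that leave responses unread, and in Section 4 we show that their orders cannot be improved. Section 5 gives the exact asymptotic solution when $\theta_1=\frac12$ and the prior is uniform.

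**2. Trials with complete reading.** We first collect some elementary facts. After $S$ successes in $m$ responses, the posterior mean is
$$\mu(m,S)=\frac{S+a}{m+a+b}+\frac{\operatorname{Cov}(X,\phi(X))}{E\phi(X)},$$
where $X$ is beta$(S+a,m-S+b)$. The covariance is at most $C\operatorname{Var}X$ in absolute value. Hence there is a constant $C_0$ with
$$|m\,\mu(m,S)-S|\le C_0. \tag{1}$$
A success strictly raises the posterior mean and a failure strictly lowers it. So $\mu(m,S)$ is strictly increasing in $S$.

Let $V_t$ be a random walk from 0 with steps in $[-1,1]$ and drift $d>0$. By Hoeffding's lemma, $e^{-dV_t}$ is a supermartingale with mean at most $e^{-td^2/2}$. Thus, for real $y$ and $j\ge0$,
$$P(V_t\le y\text{ for some }t\ge j)\le e^{dy-jd^2/2}. \tag{2}$$

A *unit* is one patient on treatment 2 in Model I. In Model II it is a pair of patients, one on each treatment. Let $S_i$ count the successes on treatment $i$ in the first $t$ units. Put $W_t=S_2-t\theta_1$ in Model I and $W_t=S_2-S_1$ in Model II. This walk has drift $\Delta$. By (1) and (2),
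$$P\{\Delta(\mu_2-\mu_1)\le0\text{ after }t\text{ units, for some }t\ge j\}\le Ce^{-j\Delta^2/2}. \tag{3}$$
Since $\Delta$ has a bounded prior density, for $x>0$ we have
$$E|\Delta|e^{-x\Delta^2/2}\le Cx^{-1},\qquad \sup_\Delta|\Delta|e^{-x\Delta^2/2}\le Cx^{-1/2}. \tag{4}$$

Finally, let $Q$ be regular. Since $\gamma_1=n$ and $\gamma_2=n-1$,
$$\gamma_{t+1}\le n(1-1/n)^t. \tag{5}$$
Hence $EN^2\le2\sum_t\gamma_t\le2n^2$, and the Paley–Zygmund inequality gives $P(N\ge n/2)\ge\frac18$. Let $n'=\lceil n/2\rceil$, and let $K(\theta)$ be the expected number of the first $n'$ patients who receive the inferior treatment. Then
$$r(\theta)\ge\tfrac18|\Delta|K(\theta). \tag{6}$$

THEOREM 1. *Let $Q$ be regular. In either model, the least value of $R$ among ethical strategies with complete reading has exact order $n^{1/(1+w)}$ as $n\to\infty$. Two stages suffice to attain this order.*

PROOF. Put $s=n^{1/(1+w)}$, so that $ns^{-w}=s$. Treat $\lceil s\rceil$ units, read them, and give a leading treatment to all remaining patients. This is ethical, and (3) and (4) give $R\le C(s+ns^{-w})$.

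For the lower bound, let $J=\{\theta_1\}$ in Model I, and let $J$ be a nondegenerate compact interval in $(\mu,1)$ in Model II. Choose $\eta>0$ with $J+[-\eta,\eta]\subset(0,1)$. We show that for large $n$ a nonrandomized strategy has one of the following properties, perhaps after the treatments are relabeled in Model II.

(a) $K(\theta)\ge cs$ whenever $\theta_1\in J$ and $-\eta\le\Delta\le-\eta/2$.

(b) $K(\theta)\ge cn$ whenever $\theta_1\in J$ and $0<\Delta\le\eta s^{-1/2}$.

By (6), either property gives $R\ge cs$. For a randomized strategy, one of the at most four cases has probability at least $\frac14$, and the same bound follows. Below, only the first $n'$ patients are counted, and $L$ is a large fixed integer.

*Model I.* Suppose the first $L$ responses on treatment 2 are failures. This has probability at least $c$ for the values of $\theta$ in (a) and (b). It determines all stages up to and including the one in which treatment 2 is used for the $L$th time. If there is no such stage, (b) holds. Otherwise let $k$ be the number of patients given treatment 2 by the end of that stage. If $k>s$, (a) holds.

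Let $k\le s$ and let $\theta$ be as in (b). With probability at least $c$, the other $k-L$ responses contain at most $(k-L)\theta_1$ successes. This follows from the Berry–Esseen theorem when $k-L$ is large, and by considering a run of failures otherwise. If $L\theta_1>C_0$, then (1) gives $\mu_2<\theta_1$ once the $k$ responses are read. Treatment 2 is never used again, and (b) holds.

*Model II.* Label the treatments so that the first stage gives treatment 2 to $k$ patients and treatment 1 to at least $\max(k,1)$. If $k>s$, (a) holds. Let $k\le s$ and let $\theta$ be as in (b). Write $\mu_i(m)$ for the posterior mean after $m$ responses on treatment $i$. Treatment 2 is never used again on the event
$$\mu_2(k)<\mu_1(m)\quad\text{for all }m\ge\max(k,1).$$
It suffices to show that this event has probability at least $c$.

Suppose $k\ge L$. Sample means form a reversed martingale. By the maximal inequality, with probability at least $\frac34$ the sample mean on treatment 1 is at least $\theta_1-k^{-1/2}$ for all $m\ge k$. Independently, by the Berry–Esseen theorem, the sample mean on treatment 2 is at most $\theta_2-3k^{-1/2}\le\theta_1-2k^{-1/2}$ with probability at least $c$. By (1), the event then occurs if $L>4C_0^2$.

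Suppose $k<L$. With probability at least $c$, all $k$ responses on treatment 2 are failures and the first $L$ on treatment 1 are successes. Then $\mu_2(k)\le\mu<\mu_1(m)$ for $1\le m\le L$. The walk $S_1-m\mu$ stands at $L(1-\mu)$ when $m=L$, and its drift is at least $\min J-\mu>0$. By (2), for large $L$ it stays above $C_0$ with probability at least $\frac12$. In that case $\mu_1(m)>\mu$ for all $m\ge1$. □

**3. Strategies that leave responses unread.** Under complete reading, a slightly better treatment has a fixed chance of being excluded for good at an early look. But if the treatments are nearly equal, the record is likely to pass through a tie while it is being read. At that moment more patients can be enrolled on both treatments. A late tie is also evidence that the treatments are close, so enrolling them costs little.

Call the record *open* after $t$ units if $\mu_2\ge\theta_1$ in Model I, or if $W_t=0$ in Model II. It is ethical to treat further units whenever the record is open. Choose positive integers
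$$s_0\le s_1\le\dots\le s_\ell,\qquad 1=j_0\le j_1\le\dots\le j_{\ell+1},$$
with $j_{i+1}\le s_i$ for all $i$ and $j_{\ell+1}=s_\ell$. The strategy starts by treating $s_0$ units. At level $i$, when $s_i$ units have been treated, it proceeds as follows.

1. Read units in order of enrollment until at least $j_{i+1}$ have been read in all.
2. If the record is not open, continue until it is open or all $s_i$ units have been read.
3. If the record is open and $i<\ell$, bring the number of units treated up to $s_{i+1}$ and go to level $i+1$. Otherwise give a leading treatment to all remaining patients.

This strategy is ethical and has at most $\ell+2$ stages. Before the last level it can settle on the wrong treatment only if the better one trails for a long time.

LEMMA 1. *Let $\Delta>0$ and $1\le j\le s$. The probability that $\mu_2<\mu_1$ after $t$ units for every $t\in[j,s]$ is at most $C(j/s)^{1/2}e^{-s\Delta^2/2}$.*

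PROOF. Let $V_t$ be a walk whose steps lie in $[-1,1]$ and have mean 0 and variance $\sigma^2>0$. We use the gambler's ruin bound
$$P(x+V_t>0\text{ for all }t\le m)\le\frac{4(x+1)}{\sigma\sqrt m},\qquad x>0. \tag{7}$$
To verify it, put $y=\sigma\sqrt m$. We may assume $y>x+1$. Let $\tau$ be the time at which $x+V_t$ leaves $(0,y)$, and put $U=x+1+V_\tau$. Then $0\le U\le3y$ and $EU=x+1$. The chance of leaving at the top is at most $(x+1)/y$. Also $\sigma^2E\tau\le EU^2\le3y(x+1)$, so $P(\tau>m)\le3(x+1)/y$. This proves (7).

In Model I the event of the lemma implies $W_t<C_0$ on $[j,s]$. The probability of the latter decreases with $\theta_2$, so we may replace $\theta_2$ by $\theta_1+\Delta/2$. The likelihood ratio of $s$ responses with respect to $\theta_1$ is then at most $\exp(\lambda W_s-s\Delta^2/2)$, by Pinsker's inequality. Here $\lambda$, the log odds ratio, is positive and bounded. So on the event the ratio is at most $Ce^{-s\Delta^2/2}$. When $\theta_2=\theta_1$ and $j\le s/2$, an application of (7) at time $j$ bounds the probability by
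$$CE(C_0+1+|W_j|)/\sqrt s\le C(j/s)^{1/2}.$$
For $j>s/2$ the last bound is trivial.

In Model II the event is that $W_t<0$ on $[j,s]$. The steps $+1$ and $-1$ have probabilities $p_+=\theta_2(1-\theta_1)$ and $p_-=\theta_1(1-\theta_2)$. We may assume $p_->0$. Put
$$\beta=1-(\sqrt{p_+}-\sqrt{p_-})^2\le e^{-\Delta^2/2}.$$
Compare $W$ with the symmetric walk whose steps $\pm1$ each have probability $\sqrt{p_+p_-}/\beta$. On the event, the likelihood ratio is $\beta^s(p_+/p_-)^{W_s/2}\le\beta^s$. For the symmetric walk and $j\le s/2$, we apply (7) with $x=|W_j|\ge1$. Since $E|W_j|\le\sigma\sqrt j$, the probability is at most $8\{j/(s-j)\}^{1/2}$, whatever the value of $\sigma$. Again the case $j>s/2$ is trivial. □

LEMMA 2. *For any $Q$ with mean $n$, the strategy above satisfies*
$$r(\theta)\le C|\Delta|\sum_{i=0}^{\ell}\left\{s_ie^{-j_i\Delta^2/2}+n(j_{i+1}/s_i)^{1/2}e^{-s_i\Delta^2/2}\right\}, \tag{8}$$
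*and hence*
$$R\le C\sum_{i=0}^{\ell}\left\{s_ij_i^{-w}+ns_i^{-w}(j_{i+1}/s_i)^{1/2}\right\}. \tag{9}$$

PROOF. Each unit contains at most one patient on the inferior treatment, and it contains none in Model I with $\Delta>0$. In the other cases an open record has $\Delta(\mu_2-\mu_1)\le0$. Level $i\ge1$ is reached only if the record is open after some $t\ge j_i$ units. Thus (3) gives the first terms of (8).

A wrong final choice costs at most $n|\Delta|$. At a level $i<\ell$ it is made only if the better treatment trails throughout $[j_{i+1},s_i]$. In Model II this holds because $W$ cannot change sign without a tie. In Model I only treatment 1 can be chosen at such a level, so the choice is wrong only if $\Delta>0$. In both cases Lemma 1 applies. At level $\ell$ we use (3). This proves (8), and (9) follows from (4). □

We now balance the terms of (9). For $D\ge2$ put
$$e_D=\frac{2}{5-3^{2-D}}\quad(w=1),\qquad e_D=\frac{D}{2D-1}\quad(w=\tfrac12).$$
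With $\rho=n^{e_D}$ define
$$j_0=1,\qquad s_i=\rho j_i^{\,w},\qquad j_{i+1}=(\rho/n)^2s_i^{2w+1}. \tag{10}$$
Then
$$s_ij_i^{-w}=ns_i^{-w}(j_{i+1}/s_i)^{1/2}=\rho. \tag{11}$$
Solving the recursion gives $j_i=n^{x_i}$, where $x_i=(5e_D-2)(3^i-1)/2$ if $w=1$ and $x_i=(4e_D-2)i$ if $w=\frac12$. In both cases $x_i$ is strictly increasing and $e_D+wx_{D-1}=1$. It follows that
$$s_{D-1}=n,\qquad j_{D-1}=s_{D-2}=(n/\rho)^{1/w}. \tag{12}$$
The ratio $j_{i+1}/s_i=(\rho s_i^w/n)^2$ increases with $i$, so it is at most 1 for $i\le D-2$.

THEOREM 2. *In either model, let $Q$ be any distribution with mean $n$.*

(i) *For each fixed $D\ge2$ there is an ethical $D$-stage strategy with $R\le Cn^{e_D}$.*

(ii) *There is an ethical strategy with $O(\log\log n)$ stages and $B\le Cn^{2/5}$.*

(iii) *There is an ethical strategy with $O(\log n)$ stages and $M\le Cn^{1/2}$.*

PROOF. For (i), take $\ell=D-2$, round the numbers (10) upward, and use (9) and (11).

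For (ii) and (iii) we specify infinite sequences. We let $\ell$ be the first $i$ with $j_{i+1}\ge s_i$, and lower $j_{\ell+1}$ to $s_\ell$. For (ii), take $j_{i+1}=2j_i^2$ and $s_i=\lceil n^{2/5}j_i^{4/5}\rceil$. Then $\ell=O(\log\log n)$. The $i$th term of (9) is at most $Cn^{2/5}j_i^{-1/5}$, and these bounds are summable.

For (iii), take $j_i=4^i$ and $s_i=\lceil2^in^{1/2}\rceil$. Then $\ell=O(\log n)$. With $\chi(y)=ye^{-y^2/2}$, inequality (8) gives
$$r(\theta)\le Cn^{1/2}\sum_i\left\{\chi(|\Delta|j_i^{1/2})+\chi(|\Delta|s_i^{1/2})\right\}.$$
Both sequences grow geometrically, so the sum is bounded uniformly in $\Delta$. □

EXAMPLE. In Model II, treat about $n^{3/7}$ pairs. Read $n^{1/7}$ of them and continue to the first tie. If a tie occurs, enlarge the trial to $n^{4/7}$ pairs and read them all. In either case give the leader to everyone else. This three-stage trial has Bayes regret $O(n^{3/7})$. By Theorem 1, for regular $Q$ no ethical trial with complete reading attains this order.

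COMMENT. In Model II the strategies of Theorem 2 do not depend on $f$. They are ethical for every exchangeable prior on $(\theta_1,\theta_2)$, because symmetry makes the posterior means equal at a tie and otherwise favors the treatment with more successes.

**4. Lower bounds for arbitrary reading.** Throughout this section $Q$ is regular. The main difficulty is that a strategy may read the two treatments in any adaptive order, and might thereby manufacture ties. We use a statistic that is a martingale under every order of reading. It is a Bernoulli analogue of the one used by Robbins and Siegmund (1974) for two normal populations.

Put $a'=2a+1$ and $b'=2b+1$. Under $P_\delta$, let $\theta_1$ have its known value in Model I and the beta$(a',b')$ distribution in Model II, and let
$$\operatorname{logit}\theta_2=\operatorname{logit}\theta_1+\delta.$$
These measures serve only in the proofs; the $\mu_i$ still refer to the original prior. Put $H(\delta)=E_\delta K(\theta)$.

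LEMMA 3. *Let $x\ge1$. If $H(\delta)+H(-\delta)\ge y$ for all $0<\delta\le x^{-1/2}$, then $R\ge cyx^{-w}$.*

PROOF. For $0<|\delta|\le1$ the ratios $\theta_2/\theta_1$, $(1-\theta_2)/(1-\theta_1)$, and $\Delta/\{\delta\theta_1(1-\theta_1)\}$ lie between positive constants. In Model II, therefore,
$$|\Delta|f(\theta_1)f(\theta_2)\,d\theta_1\,d\theta_2\ge c|\delta|\,\theta_1^{a'-1}(1-\theta_1)^{b'-1}\,d\theta_1\,d\delta.$$
So (6) gives $B\ge c\int_{-1}^1|\delta|H(\delta)\,d\delta$. It also gives $|\delta|K(\theta)\le CM/\{\theta_1(1-\theta_1)\}$. Since $a',b'>1$, this implies $|\delta|H(\delta)\le CM$. In Model I the same two bounds hold, with no integration over $\theta_1$. The lemma follows from them. □

Let $T_t$ be the number of the first $n'$ patients who are treated when at most $t$ responses have been read. Let $\zeta$ be the first $t$ with $T_t=n'$. After $\zeta$ we disregard the strategy and go on reading hypothetical responses, from treatment 2 in Model I and from the two treatments alternately in Model II.

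Let $\mathcal F_t$ be generated by the random number and the first $t$ responses read. Then $T_t$ is $\mathcal F_t$-measurable, $T_0\ge1$, and $\zeta$ is a stopping time smaller than $n'$. Under $P_0$ the responses in order of reading are independent Bernoulli$(\theta_1)$ variables given $\theta_1$. So under $P_0$ all strategies can be realized with a single filtration.

Suppose the first $t$ responses read include $m_i$ on treatment $i$, with $S_i$ successes. In Model I put
$$Z_t=S_2-m_2\theta_1,\qquad I_t=m_2.$$
In Model II put $S_1'=S_1+a'$, $m_1'=m_1+a'+b'$, $\nu=m_1'+m_2$, and
$$Z_t=(m_1'S_2-m_2S_1')/\nu,\qquad I_t=m_1'm_2/\nu.$$
In both models $Z_0=I_0=0$ and $I_t\le m_2$. The increment $I_{t+1}-I_t$ lies in $[0,1]$ and is $\mathcal F_t$-measurable.

LEMMA 4. (i) *Under $P_0$, $Z_t$ is a martingale with increments bounded by 1, and*
$$E_0[(Z_{t+1}-Z_t)^2\mid\mathcal F_t]=v_t(I_{t+1}-I_t),\qquad v_t=E_0[\theta_1(1-\theta_1)\mid\mathcal F_t].$$

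(ii) *There is a constant $C_1$ with $|I_t(\mu_2-\mu_1)-Z_t|\le C_1$.*

(iii) *On $\mathcal F_t$, $dP_\delta/dP_0\ge\exp(\delta Z_t-\delta^2I_t/8)$.*

PROOF. Let $\psi(u)=\log(1+e^u)$, so that $\psi''\le\frac14$. In Model I, (i) is clear, (ii) is (1), and (iii) follows from Taylor's theorem for $\psi$. Consider Model II.

Under $P_0$ the next response $X$ has conditional mean $p=(S_1'+S_2)/\nu$, and $v_t=p(1-p)\nu/(\nu+1)$. If $X$ is on treatment 2, the increments of $Z$ and $I$ are
$$\frac{m_1'(X-p)}{\nu+1}\qquad\text{and}\qquad\frac{m_1'^{\,2}}{\nu(\nu+1)}.$$
If it is on treatment 1, they are the same with $-m_2$ in place of $m_1'$. This proves (i). Part (ii) follows from (1) and the identity
$$I_t(\mu_2-\mu_1)-Z_t=\frac{m_1'}{\nu}(m_2\mu_2-S_2)-\frac{m_2}{\nu}(m_1'\mu_1-S_1').$$

Up to a factor free of $\delta$, the $P_\delta$-probability of the responses read is
$$\int\exp\{S_1'u-m_1'\psi(u)+S_2(u+\delta)-m_2\psi(u+\delta)\}\,du.$$
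Replace $u$ by $u-\delta m_2/\nu$. The exponent then exceeds its value at $\delta=0$ by
$$\delta Z_t-m_1'\{\psi(u-\delta m_2/\nu)-\psi(u)\}-m_2\{\psi(u+\delta m_1'/\nu)-\psi(u)\}.$$
In the Taylor expansion the terms in $\psi'(u)$ cancel, and the remainders total at most $\delta^2I_t/8$. This proves (iii). □

For real $j\ge1$ let $\tau(j)$ be the first $t$ with $I_t\ge j$. This is a bounded stopping time, and $I_{\tau(j)}<j+1$. Let
$$G_j=\{-2\sqrt j\le Z_{\tau(j)}\le-\sqrt j\}.$$

LEMMA 5. *For each $d\ge1$ there is a $p_d>0$ with the following property. Along any sequence of strategies and values of $n$, if $j_1\to\infty$ and $j_{i+1}/j_i\to\infty$ for $i<d$, then $P_0(G_{j_1}\cap\dots\cap G_{j_d})\to p_d$.*

PROOF. We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in the following form. Suppose a sequence of zero-mean martingales has a common filtration, the increments tend uniformly to zero, and the sums of conditional variances converge in probability to a finite $V$. Then the terminal values converge in law to $V^{1/2}\xi$, where $\xi$ is standard normal and independent of $V$.

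Put $\tau_0=0$ and $\tau_i=\tau(j_i)$. For real $\lambda_1,\dots,\lambda_d$ consider
$$\sum_i\lambda_ij_i^{-1/2}(Z_{\tau_i}-Z_{\tau_{i-1}}).$$
Its increments are $O(j_1^{-1/2})$. The process $v_t$ does not depend on the strategy, and it converges almost surely to $\theta_1(1-\theta_1)$. The increments of $I$ lie in $[0,1]$, and $(I_{\tau_i}-I_{\tau_{i-1}})/j_i\to1$. So the sum of conditional variances converges to $\theta_1(1-\theta_1)\sum\lambda_i^2$. Moreover, $E_0Z_{\tau_{i-1}}^2=o(j_i)$.

Hence $(Z_{\tau_i}/\sqrt{j_i})_{i\le d}$ converges in law to $\{\theta_1(1-\theta_1)\}^{1/2}$ times an independent standard normal vector. This law gives positive mass to $[-2,-1]^d$ and none to its boundary. □

The next two lemmas are converses to the two terms of (9). The first says that treating many patients on little information is costly.

LEMMA 6. *For any strategy, ethical or not, $E_0T_0\le CR$ and*
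$$E_0[T_{\tau(j)};G_j]\le CRj^{w},\qquad j\ge1.$$

PROOF. Of the first $T_{\tau(j)}$ patients, let $T'$ receive treatment 1 and $T''$ receive treatment 2. Both numbers are $\mathcal F_{\tau(j)}$-measurable. Let $0<\delta\le j^{-1/2}$. By Lemma 4(iii), the densities $dP_{\pm\delta}/dP_0$ on $\mathcal F_{\tau(j)}$ are at least $e^{-3}$ on $G_j$. Thus
$$H(\delta)+H(-\delta)\ge E_\delta T'+E_{-\delta}T''\ge e^{-3}E_0[T_{\tau(j)};G_j].$$
Now apply Lemma 3. For $T_0$ use the same argument at time 0, with $x=1$. □

The second says that if few patients have been treated, a trailing treatment may never be used again.

LEMMA 7. *Let $\sqrt j\ge2C_1+2$ and $0<s\le n'/2$. For an ethical strategy put $A=G_j\cap\{T_{\tau(j)}\le s\}$. Then*
$$R\ge c\,ns^{-w}(j/s)^{1/2}P_0(A).$$

PROOF. Write $\tau=\tau(j)$. On $A$ we have $\tau<\zeta$ and $j\le I_\tau\le s$, so we may assume $j\le s$. Put $U_t=1-C_1-Z_t$. By Lemma 4(ii), treatment 2 is forbidden whenever $U_t>1$. On $A$,
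$$\max(2,\sqrt j/2)\le U_\tau\le3\sqrt j.$$
Let $\sigma$ be the first $t\ge\tau$ at which $U_t\le1$ or $t\ge\zeta$. On $A$ we have $U_\sigma\ge0$. Every response on treatment 2 read by time $\sigma$ comes from one of the first $T_\tau$ patients, so $I_\sigma\le s$.

For $\tau\le t<\sigma$, Lemma 4(i) and the bound $v_t\le\frac14$ give
$$E_0[U_{t+1}^3-U_t^3\mid\mathcal F_t]\le\tfrac14(3U_t+1)(I_{t+1}-I_t)\le U_t(I_{t+1}-I_t).$$
For these $t$ we have $U_t=E_0[U_\sigma\mid\mathcal F_t]$. Summing, we find that on $A$
$$E_0[U_\sigma^3\mid\mathcal F_\tau]\le U_\tau^3+E_0[U_\sigma(I_\sigma-I_\tau)\mid\mathcal F_\tau]\le10sU_\tau.$$

The conditional mean of $U_\sigma$ is $U_\tau$. The event $\{U_\sigma\le1\}$ contributes at most $U_\tau/2$ to this mean. The event $\{U_\sigma>7\sqrt s\}$ contributes at most $10U_\tau/49\le U_\tau/4$. Therefore, on $A$,
$$P_0(1<U_\sigma\le7\sqrt s\mid\mathcal F_\tau)\ge\frac{U_\tau}{28\sqrt s}\ge\frac1{56}(j/s)^{1/2}.$$

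Let $A'=A\cap\{1<U_\sigma\le7\sqrt s\}$, an event in $\mathcal F_\sigma$. On $A'$ we have $\sigma=\zeta$, and treatment 2 is forbidden from time $\tau$ through time $\zeta$. So at least $n'-s\ge n'/2$ patients receive treatment 1. Also $|Z_\sigma|\le C_1+7\sqrt s$ and $I_\sigma\le s$ there. By Lemma 4(iii), $P_\delta(A')\ge cP_0(A')$ for $0<\delta\le s^{-1/2}$. For these $\delta$,
$$H(\delta)\ge cn(j/s)^{1/2}P_0(A),$$
and Lemma 3 completes the proof. □

We can now prove the main lower bound. The counting of stages in part (ii) is similar to that in Perchet et al. (2016) and Gao et al. (2019), but it is done on the scale of the information read.

THEOREM 3. *In either model, let $Q$ be regular with sufficiently large mean $n$.*

(i) *Every ethical strategy has $B\ge cn^{2/5}$ and $M\ge cn^{1/2}$.*

(ii) *For fixed $D\ge2$, every ethical $D$-stage strategy has $R\ge cn^{e_D}$.*

PROOF. (i) Lemma 5 holds along every sequence. So we can fix $j\ge(2C_1+2)^2$ such that $P_0(G_j)\ge p_1/2$ for all strategies and all $n$. By Lemma 6 and Markov's inequality, there is a constant $C'$ such that, with $s=C'R$,
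$$P_0(G_j\cap\{T_{\tau(j)}\le s\})\ge p_1/4.$$
If $s>n'/2$, then $R\ge cn$. Otherwise Lemma 7 gives $R\ge cnR^{-w-1/2}$. In both cases $R\ge cn^{2/(2w+3)}$.

(ii) If the assertion fails, there is a sequence of regular distributions and ethical $D$-stage strategies with $n\to\infty$ and $R=o(\rho)$. Take $j_i$ and $s_i$ from (10). Put $\tau_0=0$ and $\tau_i=\tau(j_i)$ for $i\ge1$, and let $G=G_{j_1}\cap\dots\cap G_{j_{D-1}}$. By Lemma 5, $P_0(G)\to p_{D-1}$. By Lemma 6,
$$E_0[T_{\tau_i};G]\le CRj_i^w=o(s_i),\qquad 0\le i\le D-1.$$
So with probability $p_{D-1}-o(1)$, $G$ occurs and $T_{\tau_i}\le s_i/4$ for every $i$. By (12), on this event
$$1\le T_{\tau_0}\le T_{\tau_1}\le\dots\le T_{\tau_{D-1}}\le n/4<n'.$$

If these $D$ values of $T$ were distinct, the first $T_{\tau_{D-1}}$ patients would fill at least $D$ stages, and the next patient would begin another. Hence $T_{\tau_{i+1}}=T_{\tau_i}\le s_i/4$ for some $i\le D-2$. It follows that for some such $i$ the event $G_{j_{i+1}}\cap\{T_{\tau_{i+1}}\le s_i/4\}$ has probability at least $c$. Lemma 7 and (11) now give $R\ge c\rho$, a contradiction. □

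COROLLARY. *In either model, for regular $Q$, the least Bayes regret and the least maximum regret among ethical strategies have exact orders $n^{2/5}$ and $n^{1/2}$. With a fixed number $D\ge2$ of stages the exact orders are $n^{2/(5-3^{2-D})}$ and $n^{D/(2D-1)}$.*

COMMENT. Since $\tau(n')\ge n'>\zeta$, Lemmas 5 and 6 with $j=n'$ show that every strategy, ethical or not, has $M\ge cn^{1/2}$. So under the maximum criterion the ethical requirement costs only a constant factor, provided responses may be held over and the number of stages may grow like $\log n$.

**5. A known treatment and a uniform prior.** Consider Model I with $\theta_1=\frac12$ and $f$ uniform. For known $N=n$, the approximation of Pearson (1980), reproduced by Witmer (1986), gives a two-stage trial with about $n^{1/2}$ patients in the first stage and Bayes regret about $n^{1/2}/4$. We find the corresponding quantities for the best ethical strategy.

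For $k\ge0$ put
$$u_k=\binom{2k}{k}4^{-k},\qquad g_k=\frac14\int_0^1y^2(1-y^2)^k\,dy=\frac1{4(2k+1)(2k+3)u_k}.$$
Let $q=1/(12\sqrt{2\pi})$ and $z_k=\{3q/(2g_k)\}^{2/5}$. The function $g_kz+qz^{-3/2}$ has its unique minimum on $z>0$ at $z_k$, where its value is $\frac53g_kz_k$. The $z_k$ increase and are $O(k^{3/5})$. So the series
$$\Gamma=\frac53\sum_{k\ge0}u_kg_kz_k\doteq0.28$$
converges.

THEOREM 4. *Let $\theta_1=\frac12$ be known, let $\theta_2$ be uniform, and let $Q$ be regular with mean $n\to\infty$. The least Bayes regret among ethical strategies, with any reading and any number of stages, is asymptotic to $\Gamma n^{2/5}$. For any nonrandomized ethical strategies that attain this asymptotically, the number of first-stage patients on treatment 2 is asymptotic to*
$$z_0n^{2/5}=\left(\frac{9n^2}{8\pi}\right)^{1/5}.$$

PROOF. Let $V_t$ be the number of successes minus the number of failures in the first $t$ responses on treatment 2. Then $\mu_2-\frac12$ has the sign of $V_t$. Call a sequence $h$ of $2k$ responses *tied* if $V_{2k}=0$. In this proof $P_x$ and $E_x$ refer to $\theta_2=x$.

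For $x<\frac12$ the walk is negative at all positive times with probability $1-2x$. So the event that the responses begin with a given tied $h$ and $V$ is negative ever after has weight
$$\int_0^{1/2}(\tfrac12-x)\{x(1-x)\}^k(1-2x)\,dx=4^{-k}g_k. \tag{13}$$
For $x>\frac12$, the event that they begin with $h$ and $V$ is negative for the next $t$ steps has weight
$$F_k(t)=\int_{1/2}^1(x-\tfrac12)\{x(1-x)\}^kP_x(V_1<0,\dots,V_t<0)\,dx>0.$$
By the ballot theorem the last probability equals $E_xV_t^-/t$. Substitute $x=\frac12(1+y/\sqrt t)$. Then $E_xV_t^-/\sqrt t\to E(\xi-y)^+$, with $\xi$ standard normal, and Hoeffding's inequality provides the dominating function $Ce^{-y^2/2}$. Thus, as $t\to\infty$,
$$t^{3/2}F_k(t)\to4^{-k-1}\int_0^\infty y\,E(\xi-y)^+dy=4^{-k}\frac{E(\xi^+)^3}{24}=4^{-k}q. \tag{14}$$

*Upper bound.* Put $t_k=\lceil z_kn^{2/5}\rceil$, and read the responses one at a time. Whenever the record is tied after $2k$ responses, including $k=0$, bring the number of patients on treatment 2 up to $2k+t_k$. If the unread responses run out while $V>0$, give treatment 2 to one more patient and continue. If they run out while $V<0$, give treatment 1 to all remaining patients. This strategy is ethical.

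Suppose $\theta_2<\frac12$ and the last zero of $V$ is at $2k$. Since $t_k$ is nondecreasing, at most $t_k+\min(2k,N)$ of the $N$ patients receive treatment 2. By (13), these values of $\theta_2$ contribute to $B$ at most
$$\sum_ku_kg_k\{t_k+\min(2k,n)\}=n^{2/5}\sum_ku_kg_kz_k+O(\log n).$$

Suppose $\theta_2>\frac12$. Treatment 1 is used only if a tie at some $2k$ is followed by $t_k$ negative values of $V$. We have $F_k\le4^{-k}F_0$ and $t_k\ge t_0\to\infty$. By (14), the contribution is at most
$$n\sum_ku_kF_0(t_k)\le(1+o(1))\,n^{2/5}\sum_ku_kqz_k^{-3/2}.$$
The two bounds add to $(\Gamma+o(1))n^{2/5}$.

*Lower bound.* Fixing the random number at a suitable value does not increase $B$. So consider nonrandomized ethical strategies with $B=O(n^{2/5})$. Fix a tied $h$ of length $2k$. When the responses begin with $h$, let $T(h)\le\infty$ be the number of patients treated before response $2k+1$ is read. Let $s(h)$ of them receive treatment 2. Both numbers are determined by $h$.

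Each patient $t\le T(h)$ contributes at least $c_h\alpha_t$ to $B$, where $c_h>0$ depends only on $h$. By (5),
$$\sum_{t\le T(h)}\alpha_t\ge n(1-e^{-T(h)/n}).$$
It follows that $T(h)=O(n^{2/5})$ and that $\sum_{t\le T(h)}(1-\alpha_t)\le T(h)^2/(2n)\to0$. In particular, for large $n$ response $2k+1$ is read.

The event in (13) therefore contributes at least $4^{-k}g_k\{s(h)-o(1)\}$ to $B$. Now suppose $\theta_2>\frac12$ and that $h$ is followed by negative values of $V$ through time $s(h)$. Then treatment 2 is never permitted again. This event contributes at least $\{n-s(h)\}F_k(s(h)-2k)$, which forces $s(h)\to\infty$. By (14), the two contributions total at least
$$(1+o(1))4^{-k}\{g_ks(h)+qn\,s(h)^{-3/2}\}\ge(1+o(1))4^{-k}\tfrac53g_kz_kn^{2/5}. \tag{15}$$

For any finite set of tied sequences, all these events are disjoint when $n$ is large. In an event of the first kind, $h$ ends at the last zero of $V$. In an event of the second kind, it ends at the last zero that is read. Sum (15) over all tied sequences with $k\le k_0$, and then let $k_0\to\infty$. This gives $\liminf n^{-2/5}B\ge\Gamma$.

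If $n^{-2/5}B\to\Gamma$, then (15) must be asymptotically an equality for the empty sequence. Since the minimizer is unique, $s(\varnothing)\sim z_0n^{2/5}$. □
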